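# A SHORT PROOF OF THE RESIDUAL BOUND FOR COMPRESSIVE SUBSPACE DETECTION, WITH A NECESSARY CORRECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We revisit the theorem of Zhang and Balzano on how much of a signal's energy outside a subspace survives sub-gaussian compression. As printed, the theorem is false, and we give a counterexample. We then prove its conclusion, with a better probability bound and explicit constants, under one added inequality between the parameters. This inequality is necessary up to a constant factor. The proof of the lower bound averages one exponential moment over a Gaussian and uses only fourth moments. It needs no net, singular value estimate, or Hanson–Wright inequality. We also prove the conclusion for all parameters under the independence assumption implicit in the original argument.

*Index Terms* – Matched subspace detection, compressive measurements, Gaussian smoothing.

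## 1. INTRODUCTION

Matched subspace detection asks whether a signal $v\in\mathbb R^n$ belongs to a known subspace $S$ of dimension $d\ge1$. If $v_\perp$ is the component of $v$ orthogonal to $S$, the two hypotheses are

$$\mathcal H_0: v_\perp=0\qquad\text{vs.}\qquad\mathcal H_1:v_\perp\ne0 .$$

When only $m$ random linear measurements are available, one tests the least squares residual of the compressed data. The main theorem of Zhang and Balzano [1, Theorem 1] asserts, roughly, that this residual retains at least a fraction $(m-d)/n$ of $\|v_\perp\|^2$ for every sampling matrix with independent isotropic sub-gaussian rows.

**That statement cannot be proved at its printed strength, because it is false.** The proof of [1, Lemma 2] applies the Hanson–Wright inequality [2] as though the compressed subspace were independent of the compressed vector $v_\perp$. Isotropy only makes the underlying measurements uncorrelated. We show that the worst-case loss is of order $\kappa d$ rather than $d$, where $\kappa$ is the largest fourth moment of a row in any unit direction. Once this is allowed for, the theorem has a short elementary proof.

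Azizyan and Singh [3] treat Gaussian sampling, where the required independence holds. For missing data, Balzano, Recht and Nowak [4] avoid independence by estimating three quantities separately: a norm, a cross term, and an inverse Gram matrix. Our lower bound replaces these with a single use of Markov's inequality. Bounding the residual directly by a least singular value [5, 6, 7] would not suffice, since it loses order $\sqrt{md}$ even for Gaussian rows.

The closest argument to ours is Oliveira's PAC-Bayesian bound for the least eigenvalue [6], which builds on work of Audibert and Catoni. We take Gaussian smoothing and truncation from it, and make two changes. First, we center the reference Gaussian at the direction of $v_\perp$. This localization, in the spirit of [8], reduces the loss from order $\sqrt{md}$ to order $d$. Second, we subtract the smoothing bias inside the exponent, which removes a separate concentration estimate. A related correction appears in [9].

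## 2. TEST STATISTIC

Let the columns of $U$ be an orthonormal basis of $S$. We observe $x=Av+\xi$, where $A=B/\sqrt n$ is an $m\times n$ sampling matrix and $\xi$ is noise. Let $Q=\mathbb I_m-\mathcal P_{AU}$ project onto the orthogonal complement of the range of $AU$. The statistic of [1] is

$$T=\|Qx\|^2=\|Q(Av_\perp+\xi)\|^2 .$$

When $v_\perp\neq0$, put $u=v_\perp/\|v_\perp\|$. Then

$$\|QAv_\perp\|^2=\frac Rn\|v_\perp\|^2,\qquad R:=\|QBu\|^2=\min_{s\in S}\|B(u+s)\|^2. \tag{1}$$

Our bounds do not require $AU$ to have full rank.

## 3. MAIN RESULTS

For a random variable $X$, let $\|X\|_{\Psi_2}=\inf\{K>0:\mathbb Ee^{X^2/K^2}\le2\}$. For a random vector, take the supremum of this norm over its marginals in unit directions. We use the assumptions of [1].

**Condition 1.** The rows $B_i$ of $B$ are independent and centered, $\mathbb E B_iB_i^T=\mathbb I_n$, and $K=\max_i\|B_i\|_{\Psi_2}<\infty$.

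**Condition 2.** The entries of $\xi$ are i.i.d. and centered, with variance $\sigma^2>0$ and $\|\xi_i\|_{\Psi_2}\le K_1$.

Define

$$\Gamma(a)=\min\{a^2/K^4,\;a/K^2\},\qquad \kappa=\max_i\sup_{\|z\|=1}\mathbb E\langle B_i,z\rangle^4 .$$

If $\mathbb EX^2=1$ and $\|X\|_{\Psi_2}\le K$, expanding the exponential gives

$$\frac1{K^2}+\sum_{j\ge2}\frac{\mathbb EX^{2j}}{j!\,K^{2j}}\le1. \tag{2}$$

In particular, $K\ge1$ and $1\le\kappa\le2K^4$.

### 3.1. Noiseless Data

Theorem 1 of [1] claims that, under Condition 1 and for all $0<\alpha_1<1$ and $\beta_0,\beta_1>1$,

$$\Big(\alpha_1\frac mn-\beta_0\frac dn\Big)\|v_\perp\|^2\le\|QAv_\perp\|^2\le\beta_1\frac mn\|v_\perp\|^2 \tag{3}$$

with probability at least

$$1-e^{-mC_1\Gamma(\beta_1-1)}-e^{-mC_1\Gamma(1-\alpha_1)}-e^{-dC_2\Gamma(\beta_0-1)}, \tag{4}$$

where $C_1,C_2>0$ are absolute constants. The corrected statement is as follows.

**Theorem 1.** *Assume Condition 1, and let $0<\alpha_1<1$ and $\beta_0,\beta_1>1$. Suppose that either*

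*(a) $(1-\alpha_1)m+\beta_0d\ge128\,\kappa d$, or*

*(b) $Av_\perp$ and $AU$ are independent.*

*Then (3) holds with probability at least*

$$1-e^{-m\Gamma(\beta_1-1)/4}-e^{-m\Gamma(1-\alpha_1)/256}.$$

This gives (4) with $C_1=1/256$ and without its last term. Hypothesis (a) holds for all $m,d,\alpha_1$ if $\beta_0\ge128\kappa$. It also holds for all $\beta_0$ if $m\ge128\kappa d/(1-\alpha_1)$. Section 4 shows that it is sharp up to a constant factor. Hypothesis (b) is the unstated assumption in [1], and it holds for Gaussian matrices.

**Corollary 1.** *Assume Condition 1. Suppose that $m\ge256\kappa d$, or that (b) holds and $m>2ed$. Then, with probability at least $1-2e^{-m/(2048K^4)}$,*

$$\frac m{2n}\|v_\perp\|^2\le\|QAv_\perp\|^2\le e\,\frac mn\|v_\perp\|^2 .$$

The following lemmas are proved at the end of the paper. Lemma 1 is the main step. Lemma 3 is needed only for case (b).

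**Lemma 1.** *Let the rows of $B$ be independent and isotropic, with $\kappa<\infty$. If $\delta m\ge64\kappa(d+1)$, then*

$$\mathbb P\big(R<(1-\delta)m\big)\le e^{-\delta^2m/(128\kappa)}.$$

**Lemma 2.** *Let $X_1,\dots,X_m$ be independent, with $\mathbb EX_i^2=1$ and $\|X_i\|_{\Psi_2}\le K$. For $a>0$,*

$$\mathbb P\big(\|X\|^2\ge(1+a)m\big)\le e^{-m\Gamma(a)/4}.$$

**Lemma 3.** *Under Condition 1 and (b), for $0<\delta<1$,*

$$\mathbb P\big(R\le(1-\delta)m-d\big)\le e^{-\delta^2m/(128K^4)}.$$

*Proof of Theorem 1.* The case $v_\perp=0$ is trivial. Otherwise, by (1), we must show that $\alpha_1m-\beta_0d\le R\le\beta_1m$. Since $R\le\|Bu\|^2$, Lemma 2 gives the upper bound.

For the lower bound, use Lemma 1 with $\delta=1-\alpha_1+\beta_0d/m$ in case (a), and Lemma 3 with $\delta=1-\alpha_1$ in case (b). As $\kappa\le2K^4$, either failure probability is at most $e^{-m(1-\alpha_1)^2/(256K^4)}\le e^{-m\Gamma(1-\alpha_1)/256}$. A union bound finishes the proof. $\square$

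*Proof of Corollary 1.* For the upper bound, use Lemma 2 with $a=1$. For the lower bound, use Lemma 1 with $\delta=1/2$ in the first case and Lemma 3 with $\delta=1/4$ in the second. $\square$

### 3.2. Noisy Data

The detection guarantee in [1, Theorem 2] needs the same correction. It then follows from the triangle inequality.

**Theorem 2.** *Assume Condition 2 and the hypotheses of Corollary 1. Put $\eta_\sigma=e(m-d)\sigma^2$ and $p=e^{-m\sigma^4/(4K_1^4)}$. Under $\mathcal H_0$, we have $\mathbb P(T\ge\eta_\sigma)\le p$. If instead*

$$\|v_\perp\|^2\ge8e\,(1-d/m)\,n\sigma^2, \tag{5}$$

*then $\mathbb P(T\le\eta_\sigma)\le p+2e^{-m/(2048K^4)}$.*

The threshold is the one used in [1]. The energy requirement there has the larger constant $4e(e+2)$ in place of $8e$.

*Proof of Theorem 2.* In both cases $m>2ed$, so $\eta_\sigma>2m\sigma^2$. Lemma 2, applied to $\xi/\sigma$ with $a=1$, gives $\mathbb P(\|\xi\|^2\ge\eta_\sigma)\le p$. Under $\mathcal H_0$ we have $T\le\|\xi\|^2$, which proves the first claim.

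On the event of Corollary 1, condition (5) gives $\|QAv_\perp\|^2\ge4\eta_\sigma$. If also $\|\xi\|^2<\eta_\sigma$, then $\sqrt T\ge\|QAv_\perp\|-\|\xi\|>\sqrt{\eta_\sigma}$. $\square$

## 4. COUNTEREXAMPLES

We use Gaussian rows that are randomly switched off, with a small perturbation to ensure full rank. Such rows are a known extremal example for singular values; see [5] and [7, Section 1.1]. El Karoui [10] showed that random row scaling shifts quadratic forms in the inverse sample covariance away from their Gaussian values. The same effect is at work here.

**Proposition 1.** *Fix $L,r>1$. For each $d$, let $m=\lceil rd\rceil$ and choose any $n>d$, any $S$, and any $v\notin S$. There are matrices satisfying Condition 1, with $K^2\le8L/3$ and $\kappa\le3L$, such that $AU$ has full column rank almost surely and, for every $\varepsilon>0$,*

$$\mathbb P\big(R/m\le(1-L/r)_++\varepsilon\big)\to1\qquad(d\to\infty).$$

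*Proof.* Take independent $g_i\sim N(0,\mathbb I_n)$ and $\zeta_i\sim\mathrm{Bernoulli}(1/L)$. For $0\le\omega<1$, set

$$B_i=\sqrt{w_i}\,g_i,\qquad w_i=(1-\omega)L\zeta_i+\omega ,$$

and write $R_\omega$ for the residual in (1). Since $\mathbb Ew_i=1$ and $w_i\le L$, the rows are centered and isotropic, with $K^2\le8L/3$ and $\kappa=3\mathbb Ew_i^2\le3L$. For $\omega>0$, the matrix $BU$ has full column rank almost surely.

For $\omega=0$, condition on the $\zeta_i$. The $N=\sum_i\zeta_i$ nonzero rows form a Gaussian matrix with entries of variance $L$, so $R_0$ has the law of $L\chi^2_{(N-d)_+}$. Since $N/m\to1/L$ in probability, $R_0/m\to(1-L/r)_+$ in probability.

For fixed $d$, evaluating (1) at a minimizer for $\omega=0$ shows that $\limsup_{\omega\downarrow0}R_\omega\le R_0$ for every outcome. We may therefore choose $\omega=\omega_d>0$ with $\mathbb P(R_\omega>R_0+1)\le1/d$. These matrices have the stated properties. $\square$

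**Failure of [1, Theorem 1].** Take $L=2$, $m=4d$, $\alpha_1=0.9$, $\beta_0=1.2$ and $\beta_1=2$. Whatever $C_1$ and $C_2$ are, (3) and (4) assert that $R\ge0.6m$ with probability tending to one. In fact $R\le0.55m$ with probability tending to one.

**Sharpness of (a).** Fix any $\alpha_1,\beta_0,r$ with $\alpha_1r>\beta_0$, so that the lower bound in (3) is positive. Put $\Lambda=(1-\alpha_1)r+\beta_0$. By Theorem 1, the claim of [1] holds whenever $\kappa\le\Lambda/128$. By Proposition 1 with $L=4\Lambda/3$, it fails for some matrices with $\kappa\le4\Lambda$.

**Failure of [1, Corollary 1 and Theorem 2].** Take $L=r=6$. Then $m>2ed$, but $R/m\to0$ in probability, contradicting the bound $R\ge m/(2e)$ of that corollary. Now add Gaussian noise and take $\|v_\perp\|^2=4e(e+2)(1-d/m)n\sigma^2$. The triangle inequality gives $T\le(1+o_{\mathbb P}(1))m\sigma^2$, whereas $\eta_\sigma>2m\sigma^2$. The probability of a missed detection thus tends to one.

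## 5. CONCLUSION

For general independent isotropic rows, fitting a $d$-dimensional subspace can cost order $\kappa d$ measurements. One Gaussian average shows that it costs no more, apart from sub-gaussian fluctuations. This proves the bound of [1] throughout its valid range in terms of $\kappa$, up to a constant that we have not optimized. We do not determine whether (a) can be dropped for the smaller class of matrices with independent entries.

## Proof of Main Results

We use the elementary inequality

$$e^y\le1+y+y^2\qquad(y\le1). \tag{6}$$

*Proof of Lemma 1.* Since $R\ge0$, we may assume $\delta<1$. Let $V=S\oplus\mathbb Ru$ and $k=d+1$, and set

$$\lambda=\frac{\delta}{32\kappa},\qquad\rho=\frac2{\lambda m},\qquad t=8\kappa\lambda^2m=\frac{\delta^2m}{128\kappa}.$$

The hypothesis says that $\rho k\le1$. Let $Y_i$ be the projection of $B_i$ onto $V$. Cauchy–Schwarz in an orthonormal basis of $V$ gives $\mathbb E\|Y_i\|^4\le\kappa k^2$. For $\theta\in V$, define

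$$Z_i=Y_i\,\mathbf 1\{\|Y_i\|^2\le m/2\},\qquad q_i(\theta)=\langle Z_i,\theta\rangle^2-\rho\|Z_i\|^2,$$

$$H(\theta)=\sum_{i=1}^m\Big(\lambda\,\mathbb E[q_i(\theta)]-\lambda q_i(\theta)-\lambda^2\,\mathbb E[q_i(\theta)^2]\Big).$$

Both $q_i$ and $H$ are polynomials in $\theta$ with bounded coefficients, so Fubini's theorem applies below.

*Step 1: one event.* Since $-\lambda q_i\le\lambda\rho m/2=1$, inequality (6) gives $\mathbb Ee^{-\lambda q_i}\le\exp(-\lambda\mathbb Eq_i+\lambda^2\mathbb Eq_i^2)$. By independence, $\mathbb Ee^{H(\theta)}\le1$ for each $\theta$.

Let $\mu_z$ be the Gaussian measure on $V$ with mean $z$ and covariance $\rho\,\mathbb I$. By Markov's inequality, $\int e^H d\mu_u\le e^t$ with probability at least $1-e^{-t}$. On this event, Jensen's inequality gives, for all $z\in V$ simultaneously,

$$t\ge\log\int\exp\Big(H(\theta)+\frac{\|\theta-z\|^2-\|\theta-u\|^2}{2\rho}\Big)d\mu_z(\theta)\ge\int H\,d\mu_z-\frac{\|z-u\|^2}{2\rho}. \tag{7}$$

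*Step 2: the Gaussian average.* Fix a unit vector $z\in V$, and put $a_i=\langle Z_i,z\rangle^2$ and $b_i=\rho\|Z_i\|^2$. Under $\mu_z$, the variable $\langle Z_i,\theta\rangle$ is normal with squared mean $a_i$ and variance $b_i$. Hence

$$\int q_i\,d\mu_z=a_i,\qquad\int q_i^2\,d\mu_z=a_i^2+4a_ib_i+2b_i^2 .$$

We have $\mathbb Ea_i^2\le\kappa$ and $\mathbb Eb_i^2\le\rho^2k^2\kappa\le\kappa$. By Cauchy–Schwarz, the second integral therefore has expectation at most $7\kappa$. By isotropy and Cauchy–Schwarz, the truncation costs

$$1-\mathbb Ea_i\le\frac2m\,\mathbb E\big[\langle Y_i,z\rangle^2\|Y_i\|^2\big]\le\frac{2\kappa k}m\le\kappa\lambda .$$

Finally, $\sum_ia_i\le\|Bz\|^2$. So for every outcome and every unit $z\in V$,

$$\int H\,d\mu_z\ge\lambda\big(m-\|Bz\|^2\big)-8\kappa\lambda^2m=\lambda\big(m-\|Bz\|^2\big)-t. \tag{8}$$

*Step 3: rescaling.* On the event of Step 1, (7) and (8) show that every unit $z\in V$ satisfies

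$$\|Bz\|^2\ge m-\frac{2t}\lambda-\frac m4\|z-u\|^2=\frac m2\big(1-\delta+\langle z,u\rangle\big).$$

Given $s\in S$, let $\ell=\|u+s\|\ge1$ and take $z=(u+s)/\ell$. Then $\langle z,u\rangle=1/\ell$, so

$$\|B(u+s)\|^2\ge\frac m2\big((1-\delta)\ell^2+\ell\big)\ge(1-\delta)m .$$

Minimizing over $s$ proves the lemma. $\square$

*Proof of Lemma 2.* This is the usual Chernoff argument. For $0\le\lambda\le K^{-2}$, (2) gives $\mathbb Ee^{\lambda X_i^2}\le1+\lambda+\lambda^2K^4$. The probability in question is therefore at most $\exp[-m(\lambda a-\lambda^2K^4)]$. With $\lambda=\min\{a/(2K^4),K^{-2}\}$, we have $\lambda a-\lambda^2K^4\ge\lambda a/2\ge\Gamma(a)/4$. $\square$

*Proof of Lemma 3.* We use the standard random partition argument, as in [2]. The Gaussian comparison step of that paper is not needed.

Condition on $AU$. Then $Q$ is fixed, and by (b) the coordinates of $X=Bu$ remain independent and centered, with variance one and $\|X_i\|_{\Psi_2}\le K$. They satisfy

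$$\mathbb Ee^{hX_i}\le e^{h^2K^2}\qquad(h\in\mathbb R). \tag{9}$$

Indeed, for $|h|K\le1$, the inequality $e^y\le y+e^{y^2}$ and Jensen's inequality bound the left side by $2^{h^2K^2}$. For $|h|K>1$, the inequality $hX_i\le h^2K^2/4+X_i^2/K^2$ bounds it by $2e^{h^2K^2/4}\le e^{h^2K^2}$.

Write $R=D+F$, where $D=\sum_iQ_{ii}X_i^2$ and $F=\sum_{i\ne j}Q_{ij}X_iX_j$. Put $\lambda=\delta/(32K^4)$. Since $0\le Q_{ii}\le1$ and $\operatorname{tr}Q\ge m-d$, (6) gives

$$\mathbb Ee^{-\lambda D}\le\exp\big[-\lambda(m-d)+2\lambda^2K^4m\big].$$

Let $J$ be an independent, uniformly random subset of $\{1,\dots,m\}$, and let $X_J$ be $X$ with its coordinates outside $J$ set to zero. Then $F=4\,\mathbb E_J\langle X_J,QX_{J^c}\rangle$. Apply Jensen's inequality in $J$, then (9) to the coordinates in $J$, and use $\|QX_{J^c}\|\le\|X\|$. This yields

$$\mathbb Ee^{-\lambda F}\le\mathbb Ee^{16\lambda^2K^2\|X\|^2}\le2^{16\lambda^2K^4m},$$

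where the last step is Jensen's inequality again, valid because $16\lambda^2K^4\le1$.

Since $2+16\log2<16$, Cauchy–Schwarz gives $\mathbb Ee^{-\lambda R/2}\le\exp[-\lambda(m-d)/2+8\lambda^2K^4m]$. By Markov's inequality,

$$\mathbb P\big(R\le m-d-\delta m\big)\le e^{-\lambda\delta m/2+8\lambda^2K^4m}=e^{-\delta^2m/(128K^4)}.\qquad\square$$
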